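\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Hb}{\mathbf H}
\newcommand{\eps}{\epsilon}
\newcommand{\hth}{\widehat\theta_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\sc Estimation of VARMA models with time-dependent coefficients without stability or invertibility: worst-case rates and a smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study vector autoregressive-moving average (VARMA) models with independent innovations, whose coefficients are arbitrary bounded functions of time and depend on a parameter in a compact set. Neither stability nor invertibility is assumed. The parameter is required to be identified, in the sense that distinct values give different variances in a positive proportion of directions. We show that what can be achieved is then decided by the smoothness of the coefficients in the parameter. If the derivatives of every order are bounded uniformly in time, an explicit min-max estimator is strongly consistent, and finite variance suffices for identically distributed innovations. If the derivatives of order $k$ are at most $\exp\{M(k+1)^s\}$, $s>1$, identification is uniform and the innovations have independent sub-Gaussian components, the error is of order $n^{-1/\max(2,s)}$. For uniformly analytic coefficients, the rate $n^{-1/2}$ holds with $4+\delta$ moments in place of sub-Gaussianity. Both smoothness conditions are sharp. For each $s$ there is a model in which no estimator has a better uniform rate. For each finite $k$ there is a uniformly identified Gaussian model, with one parameter and $k$ uniformly bounded derivatives, in which no consistent estimator exists. Two examples with sinusoidal coefficients of arbitrary amplitude are treated.
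\end{abstract}

\section{Introduction}

Estimation theory for ARMA models was built under two restrictions, stability of the autoregressive part and invertibility of the moving average part; see Hannan (1973). When stationarity was given up in favour of time-dependent coefficients, these restrictions were kept in other forms. They appear as bounds on the coefficients or on the weights of the pure representations in Kwoun \& Yajima (1986), Bibi \& Francq (2003) and Azrak \& M\'elard (2006), and as bounds on a time-varying spectrum in Dahlhaus (2000). Karanasos et al.\ (2021) discuss their role.

Our starting point is Alj, Ley \& M\'elard (2015), who treat time-dependent VARMA (tdVARMA) models with no regularity in time. They prove that the Gaussian quasi-likelihood equations have a consistent and asymptotically normal root. They assume three derivatives in the parameter, eight moments, a positive definite information matrix, and conditions that include geometric decay of the moving average weights of the derivatives of the residuals. Alj, Azrak \& M\'elard (2022) extend the approach to arrays. The decay conditions concern arbitrarily long products of different matrices, and checking them takes work even for triangular bivariate autoregressions. It is natural to ask whether such conditions are needed at all: \emph{can every identified tdVARMA model be estimated, and at what rate?}

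Unstable models have mainly been studied when the coefficients are constant.
\begin{itemize}
\item[-] Least squares is consistent for scalar autoregressions with arbitrary roots (Lai \& Wei, 1983). Finite-sample bounds for vector autoregressions with a regular explosive part are given by Faradonbeh et al.\ (2018) and Sarkar \& Rakhlin (2019). These analyses separate the stable, unit and explosive roots, which has no counterpart for an arbitrary sequence of coefficients.
\item[-] When an explosive root has several eigenvectors, least squares, and hence Gaussian quasi-maximum likelihood, is inconsistent (Nielsen, 2008; Phillips \& Magdalinos, 2013, who propose instruments for that case). A general answer therefore needs another estimator.
\end{itemize}

We construct one estimator for all tdVARMA models with bounded coefficients and a compact parameter set. The answer to the question turns out to depend on the bound $M_k$, uniform in time, on the derivatives of order $k$ of the coefficients \emph{with respect to the parameter}. For uniformly identified models (Assumption $\Hb_{3.3}$) with Gaussian innovations, it is as follows.
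\begin{center}
\begin{tabular}{ll}
\hline
Smoothness & Worst case over the models\\
\hline
$\log M_k=O(k^s)$, $1<s\le2$ & optimal rate $n^{-1/2}$\\
$\log M_k=O(k^s)$, $s>2$ & optimal rate $n^{-1/s}$\\
$M_k<\infty$ for every $k$ & strongly consistent estimation is possible\\
$M_k<\infty$ up to a given order & no consistent estimator need exist\\
\hline
\end{tabular}
\end{center}
The first line contains the uniformly analytic parametrizations, for which root-$n$ estimation thus needs neither stability nor invertibility. The last line shows that three derivatives, which are enough in the stable theory, are no longer enough, and that no finite number is. The negative results hold for every exponential growth rate, however small. To our knowledge, neither the general root-$n$ result nor this dependence on smoothness was known. We do not obtain a limit law in the unstable case, and we do not address numerical computation.

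Several ideas are borrowed. Minimizing the largest of a family of antisymmetric test statistics is the principle of $\rho$-estimation (Baraud, Birg\'e \& Sart, 2017). Taylor approximation combined with algebraic counting is the method of Yomdin (1987), who found a similar gap between finite and infinite smoothness for volume growth in dynamics. We also use the sampling argument of Dudley (1978) and, for the lower bounds, the soft covering idea of Wyner (1975).

Section~\ref{S2} defines the estimator for a general multivariate model and bounds its error under an entropy condition. Section~\ref{S3} states that this condition holds for tdVARMA models, and gives the main theorems. Section~\ref{S4} contains two examples. The proofs are in Appendix~\ref{SA}, and the assumptions of the examples are checked in Appendix~\ref{SB}.

\section{Estimation in a general multivariate time series model}\label{S2}

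\subsection{Some preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

Stack the observations $x_1,\dots,x_n\in\R^r$ in a vector $x\in\R^N$, $N=nr$, and suppose that
\begin{equation}\label{gen}
x=L(\theta^0)\eps .
\end{equation}
Here $\theta^0$ belongs to a compact set $\Theta\subset\R^m$, and $L(\theta)$ is an invertible $N\times N$ matrix, continuous in $\theta$. The vector $\eps$ stacks independent innovations $\eps_1,\dots,\eps_n$ with mean zero and covariance $I_r$. Put $\Gamma(\theta)=L(\theta)L(\theta)^T$.

For $\theta\ne\theta'$ let
\[
\eta=\|\theta-\theta'\|,\qquad S=\Gamma(\theta)+\Gamma(\theta'),\qquad T=S^{-1}\{\Gamma(\theta')-\Gamma(\theta)\}.
\]
The eigenvalues of $T$ are $\tau_i=(\mu_i-1)/(\mu_i+1)\in(-1,1)$, where the variance ratios $\mu_i$ are the eigenvalues of $\Gamma(\theta)^{-1}\Gamma(\theta')$. Define
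\begin{equation}\label{In}
\mathcal I_n(\theta,\theta')=\frac1n\sum_{i=1}^N\frac{\tau_i^2}{\eta^2+\tau_i^2}.
\end{equation}
This is a smoothed count, per observation, of the directions in which the relative change of variance is at least of order $\eta$.

With $\psi_\eta(\tau)=\eta\tau/(\eta^2+\tau^2)$, set
\begin{equation}\label{R}
R_n(\theta,\theta')=2x^T\psi_\eta(T)S^{-1}x-\tr\psi_\eta(T),\qquad R_n(\theta,\theta)=0 .
\end{equation}
If $\psi_\eta$ were the identity, $R_n$ would be the midpoint rule for the Gaussian log-likelihood ratio along the segment from $\Gamma(\theta)$ to $\Gamma(\theta')$. The function $\psi_\eta$ limits the influence of the directions in which instability has magnified the difference between the two models. Our estimator is any measurable solution of
\begin{equation}\label{est}
\hth\in\arg\min_{\theta\in\Theta}\Upsilon_n(\theta),\qquad \Upsilon_n(\theta)=\sup_{\theta'\in\Theta}R_n(\theta,\theta').
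\end{equation}
Since $\Upsilon_n\ge0$ and $R_n$ is continuous off the diagonal, $\Upsilon_n$ is lower semicontinuous in $(\theta,x)$, so such a solution exists.

\subsection{General theory of the min-max estimator}

For $\theta\ne\theta^0$ and $\eta=\|\theta-\theta^0\|$, define
\begin{equation}\label{H}
G(\theta)=L(\theta^0)^{-1}\Gamma(\theta)L(\theta^0)^{-T},\quad H(\theta)=f_\eta(G(\theta)),\quad f_\eta(\mu)=\frac{2\eta(\mu-1)}{\eta^2(\mu+1)^2+(\mu-1)^2}.
\end{equation}
For $\mu\ge0$ and $\tau=(\mu-1)/(\mu+1)$ we have $f_\eta(\mu)=(1-\tau)\psi_\eta(\tau)$. Hence $\|H(\theta)\|\le1$, however badly conditioned $L$ may be. Let
\[
\mathcal H_n=\{H(\theta):\theta\in\Theta,\ \theta\ne\theta^0\},\qquad Z(H)=\eps^TH\eps-\tr H,\qquad Z_n^*=\sup_{H\in\mathcal H_n}|Z(H)| .
\]

\begin{Lem}\label{Lbasic}
We have $\Upsilon_n(\theta^0)\le Z_n^*$ and, for all $\theta\ne\theta^0$,
\[
n\|\theta-\theta^0\|\,\mathcal I_n(\theta^0,\theta)\le\Upsilon_n(\theta)+Z_n^*.
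\]
In particular, either $\hth=\theta^0$ or $n\|\hth-\theta^0\|\,\mathcal I_n(\theta^0,\hth)\le2Z_n^*$.
\end{Lem}

A $\delta$-net will mean a subset of $\mathcal H_n$ that is within Frobenius distance $\delta$ of each element of $\mathcal H_n$. We consider the following assumptions.
\begin{description}
\item[$\Hb_{2.1}$] The $\eps_t$ are identically distributed, or $\sup_tE\|\eps_t\|^a<\infty$ for some $a>2$.
\item[$\Hb_{2.2}$] All components $\eps_{ti}$ are independent, and $E\exp(\eps_{ti}^2/\kappa)\le2$ for a constant $\kappa$.
\item[$\Hb_{2.3}$] There are a constant $K$ and a function $\ell$ such that, for all integers $1\le w\le n$, the set $\mathcal H_n$ has a $K(n/w)^{1/2}$-net with at most $e^{\ell(w)}$ elements. It also has an $N^{-1}$-net with at most $e^{\ell(n)}$ elements.
\end{description}

\begin{theor}\label{Tgen}
Suppose that $\Hb_{2.3}$ holds, and let $0<\gamma<1$.
\begin{itemize}
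\item[(i)] If $\ell(n)=o(n)$ and $\Hb_{2.1}$ holds, then $Z_n^*/n\to0$ almost surely (a.s.).
\item[(ii)] If $\ell(w)\le Kw^\gamma$ and $\Hb_{2.2}$ holds, then $P\{Z_n^*>Cu(n^{1/2}+n^\gamma)\}\le e^{-u}$ for all $n$ and all $u\ge1$, where $C$ depends only on $r,K,\gamma,\kappa$.
\item[(iii)] If $\ell(w)\le Kw^\gamma$ and $\sup_tE\|\eps_t\|^a<\infty$ for some $a>4$ with $\gamma+1/a<1/4$, then $Z_n^*=O_P(n^{1/2})$.
\end{itemize}
\end{theor}

\section{VARMA models with time-dependent coefficients}\label{S3}

\subsection{tdVARMA models: definition and notations}

The tdVARMA$(p,q)$ model is
\begin{equation}\label{model}
x_t=\sum_{i=1}^pA_{ti}(\theta)x_{t-i}+g_t(\theta)\eps_t+\sum_{j=1}^qB_{tj}(\theta)g_{t-j}(\theta)\eps_{t-j},
\end{equation}
with $x_t=\eps_t=0$ for $t<1$. This is the model of Alj, Ley \& M\'elard (2015), with their scale matrix absorbed in $g_t$. Let $\Phi$ and $\Psi$ be the block lower triangular matrices with identity diagonal blocks, and with blocks $-A_{ti}$ at $(t,t-i)$ and $B_{tj}$ at $(t,t-j)$ respectively. Then \eqref{gen} holds with
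\[
L=\Phi^{-1}\Psi\,\mathrm{diag}(g_1,\dots,g_n).
\]
We suppose that the coefficients are defined on a compact box $U\supset\Theta$.
\begin{description}
\item[$\Hb_{3.1}$] The entries of $A_{ti}$, $B_{tj}$ and $g_t$ are infinitely differentiable on $U$. There are finite constants $1\le M_0\le M_1\le\dots$ such that, for all $t$ and $\theta$, their partial derivatives of order $k\geq0$ are bounded by $M_k$, and $\|g_t(\theta)^{-1}\|\le M_0$.
\item[$\Hb_{3.1}(s)$] Assumption $\Hb_{3.1}$ holds with $M_k\le\exp\{M(k+1)^s\}$ for a constant $M$. Here $s>1$.
\end{description}
Uniformly analytic coefficients, for which $M_k\le C^{k+1}k!$, satisfy $\Hb_{3.1}(s)$ for every $s>1$. No continuity or periodicity in $t$ is required. The coefficients may also depend on $n$, as in locally stationary models, provided that the $M_k$ do not.

\subsection{Identification}

We use one of the following conditions.
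\begin{description}
\item[$\Hb_{3.2}$] (Identification.) For every $\delta>0$, $\liminf_n\inf_{\theta\in\Theta,\,\|\theta-\theta^0\|\ge\delta}\mathcal I_n(\theta^0,\theta)>0$.
\item[$\Hb_{3.3}$] (Uniform identification.) There are $c_0>0$ and $n_0$ such that $\mathcal I_n(\theta^0,\theta)\ge c_0$ for all $\theta\in\Theta\setminus\{\theta^0\}$ and $n\ge n_0$.
\end{description}
The next lemma allows them to be checked on band matrices, without long products of coefficients.

\begin{Lem}\label{Lid}
Let $(\Omega,\Omega')$ be either $(\Gamma(\theta),\Gamma(\theta'))$ or $(\Gamma(\theta)^{-1},\Gamma(\theta')^{-1})$. If a matrix $D$ satisfies $\|D(\Omega+\Omega')D^T\|\le K_0$ and $\|D(\Omega'-\Omega)D^T\|\le K_0\eta$, then
\[
\mathcal I_n(\theta,\theta')\ge\frac{\|D(\Omega'-\Omega)D^T\|_F^2}{2K_0^2\,n\eta^2}.
\]
\end{Lem}

\begin{rem}
Suppose that $\Hb_{3.1}$ holds and that the true model is stable and invertible, in the sense that $\|\Phi(\theta^0)^{-1}\|$ and $\|\Psi(\theta^0)^{-1}\|$ are bounded in $n$. Near $\theta^0$, the first two derivatives of $G$ are then bounded in operator norm. By \eqref{In} and Lemma~\ref{Lid} with $D=L(\theta^0)^{-1}$, for a unit vector $\nu$ the quantity $\mathcal I_n(\theta^0,\theta^0+\eta\nu)$ lies between two constant multiples of
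\[
\|G-I\|_F^2/(n\eta^2)=2\nu^TV_n\nu+O(\eta),
\]
where $V_n$ is the Gaussian information matrix per observation. Thus, near an interior point, $\Hb_{3.3}$ reduces in the stable and invertible case to the usual requirement that the information be uniformly positive definite.
\end{rem}

\begin{rem}
These conditions are stronger than mutual singularity of the Gaussian laws. For example, the scalar AR(1) models with constant coefficients $(A,g)$ and $(1/A,g/|A|)$ have inverse covariance matrices that differ in one entry, so $\Hb_{3.2}$ does not separate them. In the examples of Section~\ref{S4}, time dependence removes this ambiguity.
\end{rem}

\subsection{Estimation of tdVARMA$(p,q)$ models: asymptotic results}

The matrix $H(\theta)$ can change by a constant amount when $\theta$ moves by an exponentially small one. Nevertheless, the whole family is small.

\begin{prop}\label{Pent}
Under $\Hb_{3.1}$, Assumption $\Hb_{2.3}$ holds with $\ell=C\ell_0$, where
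\[
\ell_0(w)=\min_{k\ge1}\Big\{\frac{w+\log M_{k+1}}{k}+\log(2kw)\Big\}.
\]
The constants $C$ and $K$ depend only on $m,r,p,q,U,M_0,M_1$.
\end{prop}

\begin{theor}\label{Tup}
Let $\hth$ be the estimator \eqref{est} in the model \eqref{model}.
\begin{itemize}
\item[(i)] Under $\Hb_{3.1}$, $\Hb_{3.2}$ and $\Hb_{2.1}$, $\hth\to\theta^0$ a.s.
\item[(ii)] Under $\Hb_{3.1}(s)$, $\Hb_{3.3}$ and $\Hb_{2.2}$, for all $n\ge n_0$ and $u\ge1$,
\[
P\big\{\|\hth-\theta^0\|>C\,u\,n^{-1/\max(2,s)}\big\}\le e^{-u},
\]
where $C$ depends only on $m,r,p,q,U,M,s,\kappa,c_0$.
\item[(iii)] Suppose that $\Hb_{3.3}$ holds, that $\sup_tE\|\eps_t\|^a<\infty$ for some $a>4$, and that $\Hb_{3.1}(s)$ holds with $1/s>3/4+1/a$. Then $\hth-\theta^0=O_P(n^{-1/2})$. The smoothness condition is automatic for uniformly analytic coefficients.
\end{itemize}
\end{theor}

The estimator does not use $s$ or any of the constants. To show that the smoothness conditions cannot be relaxed, fix $\rho>1$ and consider the bivariate tdVAR(1) model $x_t=(z_t,y_t)^T$,
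\begin{equation}\label{low}
z_t=\rho z_{t-1}+\eps_{t1},\qquad y_t=\rho^{-t}\omega_t(\theta)z_{t-1}+\theta^{1/2}\eps_{t2},\qquad\theta\in[1,2],
\end{equation}
with independent $\mathcal N(0,I_2)$ innovations and known functions $\omega_t$.

\begin{theor}\label{Tlow}
Let $\rho>1$. For any functions $\omega_t$, the model \eqref{low} satisfies $\mathcal I_n(\theta,\theta')\ge1/128$ for all $n$ and all $\theta\ne\theta'$.
\begin{itemize}
\item[(i)] For every $s>1$, one can choose the $\omega_t$ and $c>0$ so that $\Hb_{3.1}(s)$ holds and, for every $n\ge2$ and every estimator $\widetilde\theta_n$ based on $x_1,\dots,x_n$,
\[
\sup_{\theta\in[1,2]}P_\theta\big\{|\widetilde\theta_n-\theta|\ge c\,n^{-1/\max(2,s)}\big\}\ge c .
\]
\item[(ii)] For every finite $k$, one can choose infinitely differentiable $\omega_t$ so that the coefficients and their first $k$ derivatives are bounded uniformly in $t$, and no sequence of estimators converges in probability to $\theta$ for every $\theta\in[1,2]$.
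\end{itemize}
\end{theor}

The mechanism is that the explosive component magnifies very fine oscillations of the coefficients as functions of $\theta$. These oscillations can be arranged to imitate additional Gaussian noise, which hides the true variance. Smoothness limits how much noise can be imitated.

\begin{rem}
Theorem~\ref{Tup} also locates the root studied by Alj, Ley \& M\'elard (2015). Suppose that $\hth$ is root-$n$ consistent. Suppose also that, with probability tending to one, the negative quasi-log-likelihood is strictly convex on a fixed neighbourhood of $\theta^0$ and has a root-$n$ consistent critical point, as in the theory of Klimko \& Nelson (1978). Minimizing it over the ball of radius $n^{-1/4}$ around $\hth$ then returns that critical point with probability tending to one, and so gives an estimator with the same limit law.
\end{rem}

\section{Some examples}\label{S4}

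In both examples the coefficients are uniformly analytic, and $\Hb_{3.3}$ is checked in Appendix~\ref{SB}. Hence $\hth$ is strongly consistent under $\Hb_{2.1}$, and root-$n$ consistent when the innovations have bounded moments of some order $a>4$.

\subsection{Example 1: a sinusoidal tdVAR(1) with arbitrary amplitudes}

Let $x_t=A_tx_{t-1}+g\eps_t$, where
\[
(A_t)_{ij}=\theta'_{ij}\sin(\alpha_{ij}t)+\theta''_{ij}\cos(\alpha_{ij}t),\qquad 1\le i,j\le r,
\]
and $g$ is lower triangular with positive diagonal. The frequencies $\alpha_{ij}$ are known and, together with $2\pi$, linearly independent over the rationals. The parameter consists of the $\theta'_{ij}$, the $\theta''_{ij}$ and $g$, and ranges over any compact box on which the diagonal of $g$ is positive. This is the first model of Alj, Ley \& M\'elard (2015), with amplitude and phase written in Cartesian form. Their verification covers a triangular bivariate case with integer periods and amplitudes below one. Here the matrix is full, the periods are irrational and the amplitudes may be large.

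\subsection{Example 2: a tdARMA(1,1) that may be explosive and non-invertible}

Let $r=1$ and
\begin{gather*}
x_t=a_tx_{t-1}+\sigma(\eps_t+b_t\eps_{t-1}),\\
a_t=\theta_1\sin\alpha t+\theta_2\cos\alpha t,\qquad b_t=\theta_3\sin\beta t+\theta_4\cos\beta t,
\end{gather*}
where $\alpha,\beta,2\pi$ are known and linearly independent over the rationals. The parameter $(\theta_1,\dots,\theta_4,\sigma)$ ranges over any compact box on which $\sigma>0$, and we assume $(\theta_3^0,\theta_4^0)\ne(0,0)$. The mean of $\log|A\sin v|$ over a period is $\log(|A|/2)$. Amplitudes above $2$ therefore correspond to a positive mean growth rate of the process, or of the recursion for the residuals. The result covers both, as well as the critical amplitude $2$.

\appendix

\section{Proof of theorems}\label{SA}

\subsection{Further preliminaries}

Let $\zeta$ stack independent centred vectors $\zeta_1,\dots,\zeta_n$, and put $Z_\zeta(H)=\zeta^TH\zeta-E\zeta^TH\zeta$ for symmetric $H$. We use three published results.

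\medskip\noindent\textbf{(F1)} Suppose that $\zeta$ satisfies $\Hb_{2.2}$, or that $\|\zeta_t\|\le\kappa$ for all $t$. Then, for $u>0$,
\[
P\{|Z_\zeta(H)|>C_\kappa(\|H\|_Fu^{1/2}+\|H\|u)\}\le2e^{-u}.
\]
The first case is Theorem 1.1 of Rudelson \& Vershynin (2013). The second is Theorem 2.3 of Adamczak (2015), combined with the convex concentration inequality of Talagrand (1995).

\medskip\noindent\textbf{(F2)} (Houdr\'e \& Reynaud-Bouret, 2003.) Let $Y=\sum_{j<t}h_{tj}(\zeta_t,\zeta_j)$, where each bounded kernel has mean zero in either argument when the other is fixed. With an absolute constant $C$,
\[
P\{|Y|>C(k_1u^{1/2}+k_2u+k_3u^{3/2}+k_4u^2)\}\le6e^{-u}.
\]
Here $k_1^2=\sum Eh_{tj}^2$ and $k_4=\max\|h_{tj}\|_\infty$. The number $k_2$ is the supremum of $\sum E\{h_{tj}\phi_t(\zeta_t)\phi'_j(\zeta_j)\}$ subject to $\sum E\phi_t^2\le1$ and $\sum E\phi_j'^2\le1$. The number $k_3^2$ is the larger of $\sup_{t,v}\sum_jEh_{tj}(v,\zeta_j)^2$ and $\sup_{j,v}\sum_tEh_{tj}(\zeta_t,v)^2$.

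\medskip\noindent\textbf{(F3)} (Warren, 1968; see Goldberg \& Jerrum, 1995, for the version with zeros.) A list of $P$ real polynomials of degree at most $d\geq1$ in $m'$ variables takes at most $(8edP)^{m'}$ sign patterns in $\{-,0,+\}^P$.

\subsection{Proof of Lemma \ref{Lbasic} and of Lemma \ref{Lid}}

Write $L_0=L(\theta^0)$ and $T_0=(G+I)^{-1}(G-I)$. For the pair $(\theta^0,\theta)$ we have $S=L_0(I+G)L_0^T$ and $T=L_0^{-T}T_0L_0^T$. Since $2(I+G)^{-1}=I-T_0$ and $H(\theta)=\psi_\eta(T_0)(I-T_0)$,
\[
R_n(\theta^0,\theta)=\eps^TH(\theta)\eps-\tr\psi_\eta(T_0)=Z(H(\theta))-\tr\{T_0\psi_\eta(T_0)\}=Z(H(\theta))-n\eta\,\mathcal I_n(\theta^0,\theta).
\]
Thus $\Upsilon_n(\theta^0)\le Z_n^*$. Exchanging the two parameters changes $T$ into $-T$, and $\psi_\eta$ is odd. Hence
\[
\Upsilon_n(\theta)\ge R_n(\theta,\theta^0)=-R_n(\theta^0,\theta)\ge n\eta\,\mathcal I_n(\theta^0,\theta)-Z_n^*.
\]
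As $\Upsilon_n(\hth)\le\Upsilon_n(\theta^0)$, Lemma~\ref{Lbasic} follows.

For Lemma~\ref{Lid}, passing to inverses only changes the signs of the $\tau_i$. So in both cases $(\Omega+\Omega')^{-1/2}(\Omega'-\Omega)(\Omega+\Omega')^{-1/2}$ has singular values $|\tau_i|$, which we order decreasingly. Multiply this matrix on the left by $D(\Omega+\Omega')^{1/2}$ and on the right by the transpose. The ordered singular values $\sigma_i$ of $D(\Omega'-\Omega)D^T$ then satisfy $\sigma_i\le K_0|\tau_i|$. Also $\sigma_i\le K_0\eta$. Therefore $\tau_i^2/(\eta^2+\tau_i^2)\ge\sigma_i^2/(2K_0^2\eta^2)$, and we sum over $i$. \hfill$\square$

\subsection{Proof of Theorem \ref{Tgen}}

If $\|H-H'\|_F\le N^{-1}$, then
\begin{equation}\label{rem}
|Z_\zeta(H-H')|\le(\|\zeta\|^2+E\|\zeta\|^2)/N .
\end{equation}
For $b\ge1$, let $\eps_t^b$ be $\eps_t1\{\|\eps_t\|\le b\}$ minus its mean. Then $\|\eps_t^b\|\le2b$ and $\Cov(\eps_t^b)\le I_r$.

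\subsubsection{Proof of (i)}
Fix $b$. Apply (F1) to $\eps^b$ and to each element of the $N^{-1}$-net, with $u=\ell(n)+2\log n=o(n)$. Since $\|H\|_F\le N^{1/2}$, the Borel--Cantelli lemma and \eqref{rem} give $\sup_{\mathcal H_n}|Z_{\eps^b}|=o(n)$ a.s. For $\|H\|\le1$,
\[
|Z(H)-Z_{\eps^b}(H)|\le\|\eps-\eps^b\|\,\|\eps+\eps^b\|+E\big(\|\eps-\eps^b\|\,\|\eps+\eps^b\|\big).
\]
Under $\Hb_{2.1}$, the strong law of large numbers applies to $\|\eps_t\pm\eps_t^b\|^2$. Hence, a.s.,
\[
\limsup_nZ_n^*/n\le C\sup_t(E\|\eps_t-\eps_t^b\|^2)^{1/2}.
\]
The right-hand side tends to zero as $b\to\infty$.

\subsubsection{Proof of (ii)}
Let $j_n=\lfloor\log_2n\rfloor+1$. Given $H\in\mathcal H_n$, let $H_j$ be its approximation in the net for $w=2^j$, $0\le j<j_n$. Let $H_{j_n}$ be its approximation in the $N^{-1}$-net, and put $H_{-1}=0$. For $0\le j\le j_n$,
\[
\|H_j-H_{j-1}\|\le2,\qquad\|H_j-H_{j-1}\|_F\le C(n2^{-j})^{1/2},
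\]
and this difference takes at most $\exp(2K2^{j\gamma})$ values as $H$ varies. Apply (F1) to each value with $u_j=C_1u2^{j\gamma}$. If $C_1$ is large, the exceptional probabilities sum to at most $e^{-u}/2$. Outside the exceptional events, for all $H$,
\[
|Z(H_{j_n})|\le C\sum_{j=0}^{j_n}\{(n2^{-j}u_j)^{1/2}+u_j\}\le Cu(n^{1/2}+n^\gamma),
\]
because $0<\gamma<1$. By (F1) applied to the identity matrix, the bound \eqref{rem} on $|Z(H-H_{j_n})|$ is at most $Cu$ with probability at least $1-e^{-u}/2$.

\subsubsection{Proof of (iii)}
Take $n\geq3$ and $b=n^{1/a}\log n$. With probability tending to one, $\max_{t\le n}\|\eps_t\|\le b$. On that event $\|\eps-\eps^b\|\le Cn^{1/2}b^{1-a}$, because only the centring terms remain. Moreover $\tr\{I-\Cov(\eps^b)\}\le Cnb^{2-a}$. Therefore
\[
\sup_{\|H\|\le1}|Z(H)-Z_{\eps^b}(H)|=O_P(b^2)=o_P(n^{1/2}).
\]
We claim that, for $\|H\|\le2$ and $u\ge1$,
\begin{equation}\label{heavy}
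P\{|Z_{\eps^b}(H)|>C(\|H\|_Fu^{1/2}+b^2u^2\log n)\}\le8e^{-u}.
\end{equation}
The diagonal blocks contribute independent terms bounded by $Cb^2$. Their total variance is at most $C\|H\|_F^2$, since fourth moments are bounded, so Bernstein's inequality applies. For the other blocks use (F2) with $h_{tj}(v,v')=2v^TH_{tj}v'$. We have $k_1\le2\|H\|_F$, $k_3\le Cb$, $k_4\le Cb^2$ and $k_2\le2\|H_<\|$, where $H_<$ is the strictly lower block triangular part of $H$. Dyadic splitting writes $H_<$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $H$ on disjoint rows and columns. So $k_2\le C\log n$, which proves \eqref{heavy}.

Now repeat the proof of (ii) for $\eps^b$, with \eqref{heavy} in place of (F1). This gives $\sup_{\mathcal H_n}|Z_{\eps^b}|=O_P(n^{1/2}+b^2n^{2\gamma}\log n)$, which is $O_P(n^{1/2})$ because $2/a+2\gamma<1/2$. \hfill$\square$

\subsection{Proof of Proposition \ref{Pent}}

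Split $\{1,\dots,n\}$ into $J=\lceil n/w\rceil$ consecutive windows of length at most $w$. A superscript $w$ refers to the model restarted with zero initial values in each window, under both $\theta$ and $\theta^0$. This amounts to deleting the blocks of $\Phi$ and $\Psi$ that link different windows. The matrix $H^w(\theta)=f_\eta(G^w(\theta))$ is block diagonal, with one block $H^w_j(\theta)$ for each window.

\subsubsection{Restarting is a perturbation of small rank}
The matrices $\Phi-\Phi^w$ and $\Psi-\Psi^w$ have ranks at most $rp(J-1)$ and $rq(J-1)$. The rank of a difference is unchanged by inverting both matrices, and is subadditive over products. Hence $L-L^w$ has rank at most $r(p+q)(J-1)$, and $G-G^w$ has rank at most four times this number.

The function $f_\eta$ is a sum of two simple fractions with non-real poles. By the resolvent identity, $H-H^w$ has rank at most $8r(p+q)(J-1)$. Its operator norm is at most $2$, so
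\begin{equation}\label{rank}
\|H(\theta)-H^w(\theta)\|_F^2\le32\,r(p+q)\,n/w .
\end{equation}
This bound replaces the decay conditions of the stable theory. It holds however small $\eta$ is.

\subsubsection{Removing the singularity at $\theta^0$}
Fix a window, and collect the entries of its coefficients in a vector $\mathcal C(\theta)$. Write $\theta=\theta^0+\eta\nu$ with $\|\nu\|=1$. Then $\mathcal C(\theta)=\mathcal C^0+\eta X$, where $\mathcal C^0=\mathcal C(\theta^0)$ and
\[
X=X(\theta,\nu)=\sum_{i=1}^m\nu_i\int_0^1\partial_i\mathcal C\big(\theta^0+v(\theta-\theta^0)\big)\,dv .
\]
From now on, regard $\theta$, $\nu$ and $\eta$ as $2m+1$ separate variables. The entries of $X$ are linear in $\nu$, and their derivatives of order $k$ in $\theta$ are bounded by $m^{1/2}M_{k+1}$.

On the window, $\Phi^{-1}=\sum_{i<w}(I-\Phi)^i$, and likewise for $\Psi$. So the corresponding block $G_j$ of $G^w$ is a positive semidefinite matrix whose entries are polynomials of degree at most $2w+2$ in $\mathcal C$, and $G_j(\mathcal C^0)=I$. The same expansions show that the derivative of $G_j$ is bounded by $e^{Cw}$ whenever the entries of $\mathcal C$ are bounded by a given constant. Consequently
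\[
\mathcal E(\eta,X)=\eta^{-1}\{G_j(\mathcal C^0+\eta X)-I\}
\]
is a polynomial of degree at most $4w+4$ in $(\eta,X)$. Its derivative in $X$ is the derivative of $G_j$, and $\mathcal E(\eta,0)=0$. From \eqref{H},
\begin{equation}\label{blow}
H^w_j=2\mathcal E\,\{(2I+\eta\mathcal E)^2+\mathcal E^2\}^{-1}.
\end{equation}
The matrix in braces is at least $4(1+\eta^2)^{-1}I$. It follows that, for $X$ with bounded entries, $H_j^w$ is an $e^{Cw}$-Lipschitz function of $X$, from the maximum norm to the Frobenius norm, uniformly in $0<\eta\le\mathrm{diam}\,U$.

\subsubsection{Counting on a given set of windows}
Let $k$ attain the minimum in $\ell_0(w)$. Divide $U$ into boxes of side at most $h=m^{-1}(M_{k+1}e^{C_2w})^{-1/k}$. This takes at most $e^{C\ell_0(w)}$ boxes. On each box, replace $X$ by its Taylor polynomial of degree $k-1$ in $\theta$. The error in each entry is at most $m^{1/2}M_{k+1}(mh)^k=m^{1/2}e^{-C_2w}$. If $C_2$ is large, the matrices $\widetilde H_j$ obtained from \eqref{blow} satisfy
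\[
\|\widetilde H_j-H_j^w\|_F\le(3rw)^{-1}\quad\text{for all }j .
\]
Each entry of $\widetilde H_j$ lies in $[-1,1]$. It is a ratio of polynomials in $(\theta,\nu,\eta)$ of degree at most $Ckw^2$, with positive denominator.

Take any $J'\geq1$ windows. Compare each entry of their matrices $\widetilde H_j$ with each multiple of $\{3(rw)^2\}^{-1}$ in $[-1,1]$. The outcomes are given by the signs of at most $CJ'w^4$ polynomials of degree at most $Ckw^2$. Two points in the same box with the same signs have matrices $\widetilde H_j$ within Frobenius distance $(3rw)^{-1}$. By (F3), $\Theta\setminus\{\theta^0\}$ is thus divided into at most
\begin{equation}\label{classes}
e^{C\ell_0(w)}(J')^{2m+1}
\end{equation}
classes, within which $\|H_j^w(\theta)-H_j^w(\theta')\|_F\le(rw)^{-1}$ on all the chosen windows. For $w=n$ there is one window and $H^w=H$. One point from each class then gives the required $N^{-1}$-net.

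\subsubsection{Removing the number of windows}
Call $\theta$ and $\theta'$ \emph{far} if $\|H_j^w(\theta)-H_j^w(\theta')\|_F>(rw)^{-1}$ on more than $J/w$ windows. Suppose that $P\ge2$ points are pairwise far, and draw $J'=\lceil2w\log P\rceil$ windows independently and uniformly. The probability that some pair is separated by none of them is at most $\binom P2e^{-J'/w}<1$. So some choice of windows puts all $P$ points in different classes. By \eqref{classes},
\[
P\le e^{C\ell_0(w)}(4w\log P)^{2m+1},
\]
and hence $\log P\le C\ell_0(w)$.

Take a maximal set of pairwise far points. Each $\theta$ is not far from some member $\theta'$ of it. Since every block has order at most $rw$ and operator norm at most one,
\[
\|H^w(\theta)-H^w(\theta')\|_F^2\le J+(J/w)\,4rw\le Cn/w .
\]
Together with \eqref{rank}, this gives the $K(n/w)^{1/2}$-net. \hfill$\square$

\subsection{Proof of Theorem \ref{Tup}}

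Under $\Hb_{3.1}$, $\limsup_w\ell_0(w)/w\le1/k$ for every $k$, so $\ell_0(w)=o(w)$. Under $\Hb_{3.1}(s)$, the choice $k=\lceil w^{1/s}\rceil$ gives $\log M_{k+1}\le Cw$, so $\ell_0(w)\le Cw^\gamma$ with $\gamma=1-1/s$. The three statements now follow from Proposition~\ref{Pent}, the corresponding parts of Theorem~\ref{Tgen}, and Lemma~\ref{Lbasic}. \hfill$\square$

\subsection{Proof of Theorem \ref{Tlow}}

In \eqref{low}, $y_t$ appears in only one equation. The principal submatrix of $\Gamma(\theta)^{-1}$ on the $y$ coordinates is therefore $\theta^{-1}I_n$. Lemma~\ref{Lid}, with $D$ selecting these coordinates and $K_0=2$, gives $\mathcal I_n\ge1/128$. Both lower bounds come from the following construction.

\begin{Lem}\label{Lhide}
There are $\delta_0,c,C>0$, depending only on $\rho$, with the following property. For every interval $[\theta_*,\theta_*+\delta]\subset[1,2]$ with $0<\delta\le\delta_0$, there are a probability measure $\Pi$ and infinitely differentiable functions $\omega_t$, all supported in that interval, such that $\omega_t=0$ for $t\le\delta^{-1/2}$,
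\begin{equation}\label{der}
\|\omega_t^{(k)}\|_\infty\le(k!)^2\exp\{C(k+1)(\delta t+\log^2t)\}\qquad(k\ge0),
\end{equation}
and, for every $n$ and every estimator $\widetilde\theta_n$,
\begin{equation}\label{bayes}
\int P_\theta\{|\widetilde\theta_n-\theta|\ge c\delta\}\,\Pi(d\theta)\ge c .
\end{equation}
\end{Lem}

\begin{proof}
The variables $\xi_t=\rho^{-t}z_{t-1}$ converge to a nondegenerate Gaussian variable $\xi$, and $\sum_tE(\xi_t-\xi)^2<\infty$. Let $\mathcal G=\{1\le\xi^2\le2\}$ and $\pi_0=P(\mathcal G)>0$. Write $z$ for the whole sequence $(z_t)$, and take $\delta_0\le1/4$.

\medskip\noindent\emph{Step 1: the prior.}
For $j\ge1$, let $\mathcal T_j=\{2^{j-1},\dots,2^j-1\}$ and $J_j=\lceil2^j\exp(4\delta|\mathcal T_j|)\rceil$. Draw, independently and uniformly, a label $e_0\in\{1,\dots,300\}$ and digits $d_j\in\{1,\dots,J_j\}$ and $b_j\in\{0,1,2,3\}$. Put
\[
e_j=4(d_j-1)+b_j+1,\qquad h_0=\delta/3000,\qquad h_j=h_{j-1}/(40J_j),
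\]
\[
\theta_{[j]}=\theta_*+4\sum_{i=0}^je_ih_i,\qquad\lambda_j=\delta\Big(1+\sum_{i=1}^jb_i4^{-i}\Big).
\]
Let $\theta$ and $\lambda$ be the limits of these sequences, and let $\Pi$ be the law of $\theta$. The variable $\lambda$ is uniform on $[\delta,2\delta]$. Since $4e_ih_i\le0.4\,h_{i-1}$ for $i\geq1$, we have $0<\theta-\theta_{[j]}<h_j$. Different strings $(e_0,\dots,e_j)$ give points $\theta_{[j]}$ at least $4h_j$ apart, and $\theta$ is strictly increasing for the lexicographic order of the digits. Values of $\theta$ with different labels are at least $3h_0$ apart. An estimate within $h_0$ of $\theta$ therefore determines $e_0$.

\medskip\noindent\emph{Step 2: the functions.}
Let $W=(W_{t,d})$, $t\in\mathcal T_j$, $d\le J_j$, $j\geq1$, be standard normal variables, independent of each other and of everything else. We shall fix a realization at the end. Take a function $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $\|\chi^{(k)}\|_\infty\le C^{k+1}(k!)^2$ (a Gevrey cutoff). For $t\in\mathcal T_j$ with $t>\delta^{-1/2}$, put
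\[
\omega_t(\vartheta)=\sum_{(e_0,\dots,e_j)}\lambda_j^{1/2}\,W_{t,d_j}\,\chi\{(\vartheta-\theta_{[j]})/h_j\}.
\]
The supports of the terms have disjoint interiors. At the random point $\theta$ of Step 1, $\omega_t(\theta)=\lambda_j^{1/2}W_{t,d_j}$.

By Markov's inequality and a union bound, the event
\[
\mathcal W=\{|W_{t,d}|\le12\cdot4^jJ_j/\pi_0\ \text{ for all }j,\ t\in\mathcal T_j,\ d\le J_j\}
\]
has probability at least $1-\pi_0/12$. For $t\in\mathcal T_j$ with $t>\delta^{-1/2}$, both $\log(1/h_j)$ and $\log(4^jJ_j)$ are at most $C(\delta t+\log^2t)$. So \eqref{der} holds on $\mathcal W$.

\medskip\noindent\emph{Step 3: an auxiliary experiment.}
In \eqref{low} we have $y_t=\xi_t\omega_t(\theta)+\theta^{1/2}\eps_{t2}$. Compare this with
\begin{equation}\label{ideal}
y_t=\xi\lambda^{1/2}W_{t,d_j}+\theta^{1/2}\eps_{t2},\qquad t\in\mathcal T_j,\ j\ge1 .
\end{equation}
Given $W$, $z$ and the digits, both laws are products of normal laws with variance $\theta\ge1$. Since $|\lambda^{1/2}-\lambda_j^{1/2}|\le\delta^{1/2}4^{-j}$, the expectation of their Kullback--Leibler divergence is at most
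\[
C\delta\cdot\delta^{-1/2}+C\delta\sum_tE(\xi_t-\xi)^2+C\delta\sum_j2^j16^{-j}\le C\delta^{1/2}.
\]
By Pinsker's inequality, their expected total variation distance is at most $C\delta^{1/4}$. This bound applies to the infinite sequences.

\medskip\noindent\emph{Step 4: a second moment bound in the auxiliary experiment.}
Fix $e_0$ and $z\in\mathcal G$, and put $v=\theta+\xi^2\lambda\in[\theta_*,\theta_*+5\delta]$. Fix also the sequence $d=(d_j)$. Then $\theta$ and $\lambda$ both increase with $(b_j)$ in the lexicographic order, the former strictly. So $v$ determines $(\theta,\lambda)$, and any two of its values satisfy $|v-v'|\ge|\lambda-\lambda'|$. Hence, given $d$, the variable $v$ has a density $f(v\mid d)\le5$ with respect to the uniform law on $[\theta_*,\theta_*+5\delta]$.

Let $Q$ be the law under which $v$ is uniform on this interval and, given $v$, the $y_t$ are independent with the $\mathcal N(0,v)$ density $\varphi_v$. Under \eqref{ideal}, the density of $(v,y_1,\dots,y_n)$ with respect to $Q$ is
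\[
F_{n,e_0}=E_d\Big\{f(v\mid d)\prod_{t\le n}\frac{p_t(y_t\mid d,v)}{\varphi_v(y_t)}\Big\},
\]
where $p_t(\cdot\mid d,v)$ is the $\mathcal N(\xi\lambda^{1/2}W_{t,d_j},\theta)$ density. Here $\theta$ and $\lambda$ are functions of $(d,v)$ that do not involve $W$. Gaussian integration gives
\[
E_Wp_t=\varphi_v,\qquad E_W\int p_t^2/\varphi_v=v/\theta\le e^{4\delta}.
\]
Expand $F_{n,e_0}^2$ using an independent copy $d'$ of $d$. For $t\in\mathcal T_j$, the factor
\[
E_W\int p_t(\cdot\mid d,v)\,p_t(\cdot\mid d',v)/\varphi_v
\]
equals $1$ if $d_j\ne d_j'$, by independence. Otherwise it is at most $e^{4\delta}$, by the Cauchy--Schwarz inequality. Therefore
\[
E_WE_QF_{n,e_0}^2\le25\prod_{j\ge1}\big(1+e^{4\delta|\mathcal T_j|}/J_j\big)\le25\prod_{j\ge1}(1+2^{-j})\le75 .
\]
The sequence $F_{n,e_0}$ is a $Q$-martingale, so its second moment increases with $n$. Monotone convergence gives $E_W\sup_nE_QF_{n,e_0}^2\le75$.

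\medskip\noindent\emph{Step 5: conclusion.}
Given $W$ and $z\in\mathcal G$, any guess of $e_0$ based on $(v,y_1,\dots,y_n)$ in the auxiliary experiment is correct with probability at most
\[
\frac1{300}E_Q\max_eF_{n,e}\le\frac1{300}\Big(\sum_{e=1}^{300}\sup_nE_QF_{n,e}^2\Big)^{1/2}.
\]
The expectation of the right-hand side over $W$ is at most $(75/300)^{1/2}=1/2$.

Let $\mathrm{err}(W)$ be the infimum of the error probability for $e_0$ in the model \eqref{low}, over all $n$ and all rules based on $x_1,\dots,x_n$. The rules may depend on $W$. By Step 3,
\[
E_W\,\mathrm{err}(W)\ge\pi_0/2-C\delta^{1/4}\ge\pi_0/3
\]
if $\delta_0$ is small. Hence some $W\in\mathcal W$ has $\mathrm{err}(W)\ge\pi_0/4$. Fix such a $W$. By Step 1, \eqref{bayes} holds with $c=\min(1/3000,\pi_0/4)$.
\end{proof}

\subsubsection{Proof of (i)}
Let $\delta_i=\delta_*2^{-i/s}$, $i\ge1$, where $\delta_*\le\delta_0$ is so small that $\sum_i\delta_i<1/2$. Choose disjoint intervals of lengths $\delta_i$ in $[1,3/2]$, and let $\omega_{t,i}$ be the functions given by Lemma~\ref{Lhide}. Put
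\[
\omega_t=\sum_{i:\,2^i\ge t}\omega_{t,i}.
\]
For each $t$, only finitely many terms are nonzero, and their supports are disjoint. If $t\le2^i$, then $\delta_it\le t^{1-1/s}$. By \eqref{der},
\[
\sup_t\rho^{-t}\|\omega_t^{(k)}\|_\infty\le(k!)^2\sup_t\exp\{C(k+1)t^{1-1/s}-t\log\rho\}\le\exp\{M(k+1)^s\}.
\]
The other coefficients are analytic and do not depend on $t$, so $\Hb_{3.1}(s)$ holds.

Let $2^{i-1}<n\le2^i$. For $\theta$ in the $i$th interval, the first $n$ observations follow the model of Lemma~\ref{Lhide} with $\delta=\delta_i\ge cn^{-1/s}$. So \eqref{bayes} gives the lower bound $cn^{-1/s}$. For $\theta\in[3/2,2]$, the $y_t$ are independent $\mathcal N(0,\theta)$ variables, independent of $z$, and the usual two-point argument gives the lower bound $cn^{-1/2}$. The larger of the two is the stated bound.

\subsubsection{Proof of (ii)}
Apply Lemma~\ref{Lhide} once, with $\delta$ so small that $C(k+1)\delta<\log\rho$. By \eqref{der}, $\rho^{-t}\omega_t$ and its first $k$ derivatives are bounded uniformly in $t$. If $\widetilde\theta_n$ were consistent at every $\theta$, the left-hand side of \eqref{bayes} would tend to zero by dominated convergence, a contradiction. \hfill$\square$

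\section{Assumptions checking}\label{SB}

Only $\Hb_{3.3}$ needs proof. We use two facts about real trigonometric polynomials of bounded degree on a torus. Both follow from compactness of the unit sphere in a finite-dimensional space. First, $\|FF'\|_\infty\ge c\|F\|_\infty\|F'\|_\infty$, because a product of nonzero polynomials is nonzero. Second, if $2\pi$ and the components of $\boldsymbol\alpha$ are linearly independent over the rationals, then equidistribution gives
\begin{equation}\label{weyl}
n^{-1}\sum_{t=5}^nF(t\boldsymbol\alpha)^2\ge c\|F\|_\infty^2\qquad(n\ge n_0).
\end{equation}
Below, unprimed coefficients correspond to $\theta^0$ and primed ones to $\theta$.

\subsection{Example 1}

Put $V=(gg^T)^{-1}$. The matrix $\Gamma^{-1}$ is block tridiagonal. For $2\le t\le n$, it has the block $-VA_t$ at $(t,t-1)$ and the block $V+A_t^TVA_t$ at $(t-1,t-1)$; its last diagonal block is $V$. It is bounded and Lipschitz in $\theta$ in operator norm, uniformly in $n$. So Lemma~\ref{Lid} applies with $D=I$.

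Regard $A$ and $A'$ as functions on the torus of dimension $r^2$, and put
\[
\Delta=\|VA-V'A'\|_\infty+\|V+A^TVA-V'-A'^TV'A'\|_\infty .
\]
By \eqref{weyl} and Lemma~\ref{Lid}, it suffices to show that $\eta\le C\Delta$. Each entry of $A$ has its own angle, so $A$ vanishes at some point of the torus. At that point, the first term of $\Delta$ gives $\|A'\|\le C\Delta$, and the second then gives $\|V-V'\|\le C\Delta$. Returning to the first term, we get $\|A-A'\|_\infty\le C\Delta$. The Cholesky factor is Lipschitz on compact sets of positive definite matrices, so $\eta\le C\Delta$.

\subsection{Example 2}

Choose $d_t=\sin(\alpha t+\phi)$ so that $a_t-a_t'$ is a constant multiple, possibly zero, of $d_t$. Let $Dx=(Y_3,\dots,Y_n)^T$, where
\[
Y_t=d_{t-1}(x_t-a_tx_{t-1})-d_ta'_{t-1}(x_{t-1}-a_{t-1}x_{t-2}).
\]
Since $d_{t-1}(a_t-a_t')=d_t(a_{t-1}-a'_{t-1})$, this expression is unchanged when $a$ and $a'$ are exchanged. Under $\theta^0$,
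\[
Y_t=\sigma\{d_{t-1}\eps_t+(d_{t-1}b_t-d_ta'_{t-1})\eps_{t-1}-d_ta'_{t-1}b_{t-1}\eps_{t-2}\}.
\]
Under $\theta$, the same formula holds with $(a',b,\sigma)$ replaced by $(a,b',\sigma')$. Thus $Y$ is a moving average of order two under both parameters, with bounded coefficients that differ by $O(\eta)$. So Lemma~\ref{Lid} applies to $D$ and the covariance matrices.

For $h=0,1,2$, let $F_h$ be the value of $\Cov(Y_t,Y_{t-h})$ under $\theta^0$ minus its value under $\theta$. For $t\ge5$, it is a trigonometric polynomial in $(\alpha t,\beta t)$. Put $\Delta=\max_h\|F_h\|_\infty$. By \eqref{weyl}, it again suffices to show that $\eta\le C\Delta$.

Choose the first angle so that $d_t=0$. Then $|d_{t-1}|=|\sin\alpha|$ and $|d_{t-2}|=|\sin2\alpha|$ are nonzero constants. For every value of the second angle,
\[
F_0=d_{t-1}^2\{\sigma^2(1+b^2)-\sigma'^2(1+b'^2)\},\qquad F_1=d_{t-1}d_{t-2}(\sigma^2b-\sigma'^2b').
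\]
The second formula gives $\|\sigma^2b-\sigma'^2b'\|_\infty\le C\Delta$. At a zero of $b$ we therefore have $|b'|\le C\Delta$, and the first formula gives $|\sigma-\sigma'|\le C\Delta$. It follows that $\|b-b'\|_\infty\le C\Delta$.

Finally, on the whole torus,
\[
F_2=-d_td_{t-3}\,(\sigma^2a'_{t-1}b_{t-1}-\sigma'^2a_{t-1}b'_{t-1}).
\]
Hence $\|d_td_{t-3}b_{t-1}(a_{t-1}-a'_{t-1})\|_\infty\le C\Delta$. The function $b$ is fixed and nonzero, so the product inequality gives $\|a-a'\|_\infty\le C\Delta$. Thus $\eta\le C\Delta$.

\makeatletter
\renewcommand{\@biblabel}[1]{}
\makeatother
\begin{thebibliography}{99}

\bibitem{Ad} Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} \textbf{20}, no.~72.

\bibitem{AAM} Alj, A., Azrak, R. \& M\'elard, G. (2022). General estimation results for tdVARMA array models. ECARES Working Paper 2022-25.

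\bibitem{ALM} Alj, A., Ley, C. \& M\'elard, G. (2015). Asymptotic properties of QML estimators for VARMA models with time-dependent coefficients: Part I. arXiv:1506.01606. Revised version, with R. Azrak, in \emph{Scand. J. Stat.} \textbf{44} (2017), 617--635.

\bibitem{AM} Azrak, R. \& M\'elard, G. (2006). Asymptotic properties of quasi-maximum likelihood estimators for ARMA models with time-dependent coefficients. \emph{Stat. Inference Stoch. Process.} \textbf{9}, 279--330.

\bibitem{BBS} Baraud, Y., Birg\'e, L. \& Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} \textbf{207}, 425--517.

\bibitem{BF} Bibi, A. \& Francq, C. (2003). Consistent and asymptotically normal estimators for cyclically time-dependent linear models. \emph{Ann. Inst. Statist. Math.} \textbf{55}, 41--68.

\bibitem{Da} Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. \emph{Ann. Statist.} \textbf{28}, 1762--1794.

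\bibitem{Du} Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} \textbf{6}, 899--929.

\bibitem{FTM} Faradonbeh, M. K. S., Tewari, A. \& Michailidis, G. (2018). Finite time identification in unstable linear systems. \emph{Automatica} \textbf{96}, 342--353.

\bibitem{GJ} Goldberg, P. W. \& Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} \textbf{18}, 131--148.

\bibitem{Ha} Hannan, E. J. (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} \textbf{10}, 130--145.

\bibitem{HR} Houdr\'e, C. \& Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In \emph{Stochastic inequalities and applications}, Progr. Probab. \textbf{56}, 55--69. Birkh\"auser, Basel.

\bibitem{Ka} Karanasos, M., Paraskevopoulos, A., Magdalinos, T. \& Canepa, A. (2021). A unified theory for ARMA models with varying coefficients: one solution fits all. arXiv:2110.06168.

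\bibitem{KN} Klimko, L. A. \& Nelson, P. I. (1978). On conditional least squares estimation for stochastic processes. \emph{Ann. Statist.} \textbf{6}, 629--642.

\bibitem{KY} Kwoun, G. H. \& Yajima, Y. (1986). On an autoregressive model with time-dependent coefficients. \emph{Ann. Inst. Statist. Math.} \textbf{38}, 297--309.

\bibitem{LW} Lai, T. L. \& Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.} \textbf{13}, 1--23.

\bibitem{Ni} Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Working paper, Nuffield College, Oxford.

\bibitem{PM} Phillips, P. C. B. \& Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} \textbf{29}, 808--837.

\bibitem{RV} Rudelson, M. \& Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}, no.~82.

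\bibitem{SR} Sarkar, T. \& Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. \emph{Proc. 36th Int. Conf. Machine Learning}; arXiv:1812.01251.

\bibitem{Ta} Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{81}, 73--205.

\bibitem{Wa} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} \textbf{133}, 167--178.

\bibitem{Wy} Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} \textbf{21}, 163--179.

\bibitem{Yo} Yomdin, Y. (1987). Volume growth and entropy. \emph{Israel J. Math.} \textbf{57}, 285--300.

\end{thebibliography}
\end{document}
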